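# On the Completion Threshold of Random Euclidean Distance Matrices under Limited Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean distance matrix of $N$ independent uniform points in the unit cube of fixed dimension $d\ge2$. Only distances up to a range $r$ are observed, $Nr^d\to\lambda$, and there are no anchors. We prove that completion has a sharp threshold $\lambda_c$, which is also its computational threshold. Below $\lambda_c$, with high probability, all but $o(N^2)$ entries can be varied continuously without changing the data. Above $\lambda_c$, with high probability, a positive fraction of the nodes is localized exactly, using $O(N)$ exact real operations in expectation. For all but countably many $\lambda$, the fraction of entries determined by the data converges to a constant, and the algorithm comes within any prescribed $\varepsilon$ of that constant. The value of $\lambda_c$ and the constant in the running time are not explicit.

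## I. Introduction

Let $\mathbf p_1,\dots,\mathbf p_N\in\mathbb R^d$ be the positions of $N$ nodes. Their Euclidean distance matrix (EDM) is
$$\boldsymbol\Delta(i,j)\triangleq\|\mathbf p_i-\mathbf p_j\|^2,\qquad 1\le i,j\le N. \tag{1}$$
Sensor network localization and molecular conformation both amount to filling in missing entries of this matrix. Kalogerias and Petropulu [1] bounded the coherence of $\boldsymbol\Delta$ for random positions. Through [2], this gives sufficient conditions for recovery from uniformly sampled entries. Their motivating example, a network with limited connectivity, samples in a different way, because it measures only short distances.

We ask how much of a random EDM such a network can recover. An entry is observed when its two nodes are within distance $r$, and $Nr^d\to\lambda$, so that a typical node has a bounded number of neighbors. A positive fraction of the nodes is then isolated, and only partial recovery is possible. There are three natural critical values of $\lambda$, beyond which a positive fraction of the entries is

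1. fixed by the data up to finitely many alternatives;
2. fixed uniquely;
3. efficiently computable.

For individual networks these requirements differ. A rigid network can have many realizations, and localizing a planar unit disk network is intractable in the worst case even when the solution is unique, unless RP = NP [3]. We show that for uniformly random positions the three values coincide, in every fixed dimension $d\ge2$. We also show that, outside a countable set of densities, a linear-time algorithm finds all but $\varepsilon N^2$ of the determined entries.

*Relation to the literature –* The known guarantees for trilateration and for semidefinite programming in this model require the mean degree to grow at least logarithmically [4]–[6]. At constant mean degree, sharp rigidity thresholds are known for Erdős–Rényi graphs [7], [8]. Local algorithms are known to be nearly optimal for discrete estimation on amenable graphs when a positive fraction of the unknowns is revealed [9]. Section IV gives a fuller comparison.

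Section II contains the definitions and the algorithm. Section III states and proves the results. Section IV discusses related work and the origin of the tools, and Section V concludes.

## II. Distance Matrix Completion and Rigidity

In this section, and in all proofs, lengths are scaled so that the range is $1$. For a locally finite set $X\subset\mathbb R^d$, the graph $G(X)$ joins nodes at distance at most $1$. We write $\ell_{uv}=\|u-v\|^2$ and $X-w=X\setminus\{w\}$. All node sets are *generic*, meaning that their coordinates are algebraically independent over $\mathbb Q$. This holds almost surely in our models.

A *realization* of a finite set $Y$ is a map $q:Y\to\mathbb R^d$ that preserves the length of every edge of $G(Y)$. The absence of a measurement may or may not be treated as information, so we fix one of two conventions.

**C0** No further condition is imposed on $q$.

**C1** Nonadjacent nodes must be mapped to points at distance greater than $1$.

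**Definition 1.** A pair $\{u,v\}$ is *determined* in a finite set $Y$ if every realization preserves its length. A *flex* of $Y$ is a map $f:Y\to\mathbb R^d$ with $\langle f(x)-f(y),x-y\rangle=0$ for every edge $xy$. The pair is *linked* in $Y$ if every flex also satisfies $\langle f(u)-f(v),u-v\rangle=0$.

A pair is linked, or determined, in an infinite set if it is so in some finite subset. A set of nodes is linked, or determined, if all its pairs are.

Both properties persist when nodes are added. Linked pairs are defined in the same way for any graph on a generic set, and they persist when edges are added.

Let $\mathbb K(Y)$ be the field generated over the algebraic numbers $\overline{\mathbb Q}$ by the squared edge lengths of $G(Y)$. Put $D\triangleq d(d+1)/2$.

**Lemma 1.**

(a) Being linked depends only on the abstract graph. A pair $\{u,v\}$ is linked in a finite set $Y$ if and only if $\ell_{uv}$ is algebraic over $\mathbb K(Y)$. Otherwise its length varies along a continuous path of realizations. In particular, determined pairs are linked.

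(b) On a linked set, every flex agrees with an infinitesimal isometry. Two linked sets with $d$ common nodes have a linked union. Two determined sets with $d+1$ common nodes have a determined union.

(c) Two linked sets joined by $D$ vertex-disjoint linked pairs have a linked union.

Parts (a) and (b) are standard; see [10] and [11, Sec. 2]. The additional constraints in C1 are open, so they do not affect (a).

Part (c) is the two-body case of [12]. To check it, subtract an infinitesimal isometry so that a given flex vanishes on the first set and equals an infinitesimal isometry $g$ on the second. Each joining pair $(x,y)$ imposes $\langle g(y),y-x\rangle=0$. As $x,y$ range over $\mathbb R^d$, these functionals span the dual of the $D$-dimensional space of such $g$. Hence $D$ generic pairs force $g=0$.

Cut a cube $B$ into congruent subcubes of side at most $1/(2\sqrt d)$. We say that $X$ *saturates* $B$ if each subcube contains at least $d+1$ nodes. The nodes of two adjacent subcubes form a clique. By Lemma 1(b), the set $X\cap B$ is then linked in itself, and it remains so after any one node is deleted.

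The algorithm has one integer parameter $k$ and uses only the observed entries.

**Algorithm $\mathcal A_k$.**

1. For every connected set $Y$ of at most $k$ nodes, find the pairs determined in $Y$ and their lengths. Let $G_k$ be the graph of all pairs found.
2. Call two $(d+1)$-cliques of $G_k$ adjacent if their union is a $(d+2)$-clique. Select a component of this adjacency relation that covers the most nodes.
3. Place one of its cliques in $\mathbb R^d$. Traverse the component, placing each new node from its distances to $d+1$ nodes already placed.

The output is always correct up to one isometry. It therefore gives, in factored form, the whole principal submatrix of $\boldsymbol\Delta$ on the covered nodes.

A pair determined in $Y$ is determined in its connected component, since the other components can be moved far away. Thus $G_k$ contains every pair determined in any set of at most $k$ nodes. The size of the output cannot decrease when nodes are added.

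We charge unit cost for arithmetic, comparisons, and real roots of polynomials of bounded degree. By the Tarski–Seidenberg theorem [13], each set $Y$ in Step 1 then takes $O_{d,k}(1)$ operations.

## III. The Completion Threshold of Random EDMs

Below, "w.h.p." means with probability tending to one, and $\theta(\lambda\pm)$ denote one-sided limits.

**Theorem 1.** *Fix $d\ge2$ and one of the conventions C0, C1. There are a constant $\lambda_c\in(0,\infty)$, depending only on $d$, and a nondecreasing function $\theta:(0,\infty)\to[0,1]$, with*
$$\theta=0\ \text{ on }(0,\lambda_c),\qquad \theta>0\ \text{ on }(\lambda_c,\infty),\qquad \lim_{\lambda\to\infty}\theta(\lambda)=1,$$
*such that the following holds. Let $\mathbf p_1,\dots,\mathbf p_N$ be independent and uniform in $[0,1]^d$. Observe the entries with $\boldsymbol\Delta(i,j)\le r^2$, where $Nr^d\to\lambda\in(0,\infty)$. Let $\varepsilon>0$.*

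*(i) If $\lambda<\lambda_c$, then w.h.p. all but $\varepsilon N^2$ entries take a continuum of values among the realizations.*

*(ii) W.h.p. at most $(\theta(\lambda+)^2+\varepsilon)N^2$ entries are determined.*

*(iii) There is $k=k(d,\lambda,\varepsilon)$ such that $\mathcal A_k$ w.h.p. localizes at least $(\theta(\lambda-)-\varepsilon)N$ nodes. Its expected cost is $O(N)$.*

*In particular, at every continuity point of $\theta$, the fraction of determined entries converges in probability to $\theta(\lambda)^2$, and for $k$ large enough $\mathcal A_k$ w.h.p. recovers all but $\varepsilon N^2$ of them.*

The proof uses two known probabilistic results.

**Lemma 2.**

(a) ([14], [15]) Let $F$ be a real function of finitely many i.i.d. discrete variables, each of whose values has probability at least $\beta>0$. Put $F^{(i)}=F-\mathbb E_iF$, where $\mathbb E_i$ averages over the $i$th variable. Then
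$$\operatorname{Var}F\le C_\beta\sum_{i:\,F^{(i)}\neq0}\frac{\|F^{(i)}\|_2^2}{1+\log\big(\|F^{(i)}\|_2/\|F^{(i)}\|_1\big)}.$$

(b) ([16], [17]) For every $d\ge2$, $m$ and $\varepsilon>0$ there is $\eta>0$ with the following property. In any $m$-dependent site percolation on $\mathbb Z^d$ with marginals at least $1-\eta$, the box $\{1,\dots,n\}^d$ w.h.p. contains a connected set of at least $(1-\varepsilon)n^d$ open sites.

*Proof of Theorem 1.* We will define $\lambda_c$ as the density at which linked pairs first become abundant. The main task is to show that any further increase in density makes a positive fraction of the pairs determined, and computable from pieces of bounded size. The argument has five parts.

### A. From Linked Pairs to Determined Pairs

Let $Y$ be finite, and let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by its coordinates. By genericity, the coordinates can be treated as indeterminates. The partial derivatives $\partial_{w,j}$, for $w\in Y$ and $j\le d$, extend uniquely to derivations of $\mathbb F$, and their common kernel is $\overline{\mathbb Q}$. Write $\nabla_w=(\partial_{w,j})_j$ and $\mathcal E=\sum_w\langle w,\nabla_w\rangle$.

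Suppose that $\{u,v\}$ is linked in $H\subseteq Y$. Let $q$ be a realization of $Y$, and put $\alpha=\|q(u)-q(v)\|^2$. Let $P$ be the minimal polynomial of $\ell_{uv}$ over $\mathbb K(H)$.

After clearing denominators, $P(\ell_{uv})=0$ is a polynomial relation over $\overline{\mathbb Q}$ among squared distances. By genericity it holds for all positions, including $q$. Since $q$ preserves edge lengths, $P(\alpha)=0$. Thus $\alpha\in\mathbb F$, and we claim that
$$\nabla_w\alpha=0\ \ (w\notin H),\qquad \sum_w\nabla_w\alpha=0,\qquad \sum_w w\wedge\nabla_w\alpha=0,\qquad \mathcal E\alpha=2\alpha. \tag{2}$$

The first three identities hold because the corresponding derivations vanish on $\mathbb K(H)$, over which $\alpha$ is algebraic.

For the last one, note that $\mathcal E$ preserves $\mathbb K(H)$. Let $P^{\mathcal E}$ be obtained by applying $\mathcal E$ to the coefficients of $P$. The polynomial $P^{\mathcal E}(t)+2tP'(t)$ vanishes at $\ell_{uv}$, and hence at $\alpha$. On the other hand, $P^{\mathcal E}(\alpha)+P'(\alpha)\mathcal E\alpha=0$ and $P'(\alpha)\ne0$. This proves (2).

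The first consequence is a pairwise form of Tanigawa's theorem [18]; see also [11], [19].

**Lemma 3.** *If $\{u,v\}$ is linked in a finite set $Y$, and in $Y-w$ for every $w\in Y\setminus\{u,v\}$, then it is determined in $Y$.*

*Proof.* Applying (2) with $H=Y-w$ gives $\nabla_w\alpha=0$ for all $w\ne u,v$. The other three identities then give
$$\nabla_u\alpha=-\nabla_v\alpha=\frac{2\alpha}{\ell_{uv}}(u-v).$$
Hence every partial derivative of $c=\alpha/\ell_{uv}$ vanishes, so $c\in\overline{\mathbb Q}$.

Let $P$ be the minimal polynomial of $\ell_{uv}$ over $\mathbb K(Y)$. The polynomial $P(ct)$ has coefficients in $\mathbb K(Y)$, vanishes at $\ell_{uv}$, and has the same nonzero constant term as $P$. Therefore $P(ct)=P(t)$ and $c^{\deg P}=1$. Since $c$ is real and nonnegative, $c=1$. ∎

The second consequence says that the ambiguities of two distant nodes cannot cancel.

**Lemma 4.** *Let $H_1,H_2$ be disjoint subsets of a finite set $Y$. For $i=1,2$, let $u_i\in H_i$, and let $S_i\subset H_i-u_i$ have $d+1$ nodes, with $S_i\cup\{u_i\}$ linked in $H_i$. If a realization $q$ of $Y$ fixes $S_1\cup S_2$ pointwise and preserves $\|u_1-u_2\|$, then it fixes $u_1$ and $u_2$.*

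*Proof.* Put $a_i=q(u_i)-u_i$. For $s\in S_i$ put $\gamma_s=\|q(u_i)-q(s)\|^2-\ell_{u_is}$. Then
$$2\langle a_i,s-s'\rangle=\gamma_{s'}-\gamma_s\qquad(s,s'\in S_i).$$
This linear system has rank $d$, so $a_i\in\mathbb F^d$. Differentiating it and using (2) gives
$$\partial_{w,j}a_i=0\ \ (w\notin H_i),\qquad \sum_{w\in H_i}\partial_{w,j}a_i=0,\qquad \mathcal Ea_i=a_i.$$
Now apply $\sum_{w\in H_1}\partial_{w,j}$, for each $j$, to the identity $\|u_1-u_2+a_1-a_2\|^2=\|u_1-u_2\|^2$. The result is $a_1=a_2$. As $H_1$ and $H_2$ are disjoint, every partial derivative of this common vector vanishes. Hence $a_i=\mathcal Ea_i=0$. ∎

### B. The Infinite Linked Set

Let $X_\lambda$ be Poisson processes of intensity $\lambda$ on $\mathbb R^d$, coupled so that they increase in $\lambda$ with independent increments. Put $\Lambda_n=[-n,n]^d$ for real $n>0$. We use the ergodic theorem freely: a translation-covariant subset of $X_\lambda$ has asymptotic density equal to its intensity, and the same holds for translations by a lattice.

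Define
$$\lambda_c\triangleq\inf\Big\{\lambda:\ \limsup_{n\to\infty}n^{-2d}\,\mathbb E\,\#\{\text{pairs linked in }X_\lambda\cap\Lambda_n\}>0\Big\}. \tag{3}$$

If the mean degree is less than one, the expected number of self-avoiding paths starting in $\Lambda_n$ is $O(n^d)$. Linked pairs lie in one component, so $\lambda_c>0$. For large $\lambda$, apply Lemma 2(b) to the cubes of side $1/(2\sqrt d)$ that contain at least $d$ nodes. Lemma 1(b) then gives a linked set of size of order $n^d$, so $\lambda_c<\infty$.

Let $U(X)$ be the set of nodes that are linked in $X$ to infinitely many nodes. It increases with $X$.

**Lemma 5.** *If $\mu<\lambda$, then almost surely $U(X_\mu)$ is linked in $X_\lambda$.*

*Proof.* Write $U=U(X_\mu)$ and fix $K$. Tile a cube $\Lambda$ of side $nK$ by cubes $B_1,\dots,B_{n^d}$ of side $K$. Let $Z_i$ consist of $X_\mu\cap\Lambda$ and the nodes of $X_\lambda\setminus X_\mu$ in $B_1\cup\dots\cup B_i$. Let $V_i$ be the space of restrictions to $U\cap\Lambda$ of flexes of $Z_i$. Then $V_0\supseteq V_1\supseteq\cdots$.

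Suppose a flex $f$ of $Z_0$ vanishes at all nodes within distance $1$ of the complement of $\Lambda$. Extended by zero, it is a flex of every finite subset of $X_\mu$. Each $u\in U\cap\Lambda$ is linked to $d$ nodes $v_j$ outside $\Lambda$. Thus $\langle f(u),u-v_j\rangle=0$ for all $j$, and genericity gives $f(u)=0$. It follows that $\dim V_0$ is at most $d$ times the number of nodes in the boundary layer. Hence $\mathbb E\dim V_0=O(n^{d-1})$.

Let $\pi$ be the probability that $U\cap B_i$ is not linked in $X_\lambda$; it does not depend on $i$. With probability at least $\pi$, the set $U\cap B_i$ is not linked in $Z_{i-1}$. Independently of this last event, $X_\lambda\setminus X_\mu$ saturates $B_i$ with some probability $c>0$ that does not depend on $n$ or $i$. When both occur, $V_i\ne V_{i-1}$. Therefore
$$c\pi n^d\le\mathbb E\dim V_0=O(n^{d-1}),$$
so $\pi=0$. Since $K$ is arbitrary, the lemma follows. ∎

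Call $\lambda$ *regular* if the intensity of $U(X_\lambda)$ is continuous at $\lambda$. This intensity is monotone, so only countably many values are not regular.

At a regular $\lambda$, the set $U(X_\lambda)$ and its subset $\bigcup_{\mu<\lambda}U(X_\mu)$ have the same intensity, so they agree almost surely. By Lemma 5, $U(X_\lambda)$ is linked in $X_\lambda$. By the Mecke formula, an almost sure property of $X_\lambda$ almost surely holds for all the sets $X_\lambda-w$. Thus, at regular $\lambda$, almost surely
$$U(X')\text{ is linked in }X',\quad\text{for }X'=X_\lambda\text{ and for every }X'=X_\lambda-w. \tag{4}$$

We also need a thinning inequality of the type in [20]. For an increasing event $\mathcal I$ and $\mu<\lambda$,
$$\mathbb P\{X_\lambda-w\notin\mathcal I\text{ for some }w\in X_\lambda\}\le\frac{\lambda}{\lambda-\mu}\,\mathbb P\{X_\mu\notin\mathcal I\}. \tag{5}$$
Indeed, given $X_\lambda$, choose the offending node $w$ nearest to the origin. It is absent from $X_\mu$ with probability $1-\mu/\lambda$, and in that case $X_\mu\notin\mathcal I$.

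### C. Long Links inside a Window of Comparable Size

Definition (3) provides long links with a probability that may be small. We now raise this probability close to one.

For a constant $C$, let $\mathcal L(K,y)$ be the following increasing event: there are $D$ vertex-disjoint pairs, each with one node in $\Lambda_K$ and one in $y+\Lambda_K$, that are linked in $X\cap\Lambda_{C\|y\|_\infty}$.

**Lemma 6.** *For every $\mu>\lambda_c$ there are $C\ge2$ and a sequence of vectors $y_n$ with $\|y_n\|_\infty\to\infty$ such that*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P\{X_\mu\in\mathcal L(K,y_n)\}=1.$$

*Proof.*

*1) Discretization.* Choose $\mu_0\in(\lambda_c,\mu)$. Choose $h>0$ so small that $\kappa=1-2h\sqrt d$ is positive and $\mu_0\kappa^d>\lambda_c$. Consider the cells $Q_a=a+[-h/2,h/2)^d$ for $a\in h\mathbb Z^d$. Let $W_n$ be the union of the cells centered in $\Lambda_n$.

Let $G^h$ join two nodes when the centers of their cells are within distance $1-h\sqrt d$. This is a subgraph of $G$, and it contains every pair at distance at most $\kappa$. By scaling and (3), along a sequence $n\to\infty$, the graph $G^h$ on $X_{\mu_0}\cap W_n$ has $\Omega(n^{2d})$ linked pairs in expectation.

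Pairs of cells within distance $\delta n$ contribute $O(\delta^dn^{2d}+n^d)$ to this expectation. By Cauchy–Schwarz, any other pair of cells contributes at most a constant times the square root of the probability that a linked pair joins them. Hence there is $\delta\in(0,1)$ such that, for all large $n$ in the sequence, some two cells at sup-distance at least $\delta n$ are joined with probability at least $\delta$.

After a translation, we obtain $y_n\in h\mathbb Z^d$ with $\|y_n\|_\infty\ge\delta n$ for which the event
$$A=\{\text{some node of }Q_0\text{ is linked to some node of }Q_{y_n}\text{ in }G^h\text{ restricted to }W_{2n}\}$$
has probability at least $\delta$ at every intensity $t\ge\mu_0$.

By Lemma 1(a), $A$ is an increasing event of the cell counts $\nu_a$. We claim that it depends only on the variables $\xi_a=\min(\nu_a,d)$. Suppose that $A$ holds and that some cell has more than $d$ nodes. Delete a node $w$ of that cell which is not in the witnessing pair. The remaining nodes of the cell, together with any other neighbor of $w$, form a clique. By Lemma 1(b), the neighborhood of $w$ is linked without $w$. Every flex of the smaller graph therefore extends to $w$, so the witnessing pair remains linked. This proves the claim.

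For $t\in[\mu_0,\mu]$, every value of $\xi_a$ has probability at least some $\beta>0$ that does not depend on $t$ or $n$.

*2) Bounded total influence.* Call $a$ pivotal if $\mathbf 1_A$ is nonconstant in $\xi_a$, given the other variables. In that case, with conditional probability at least $\beta$, adding one node to $Q_a$ makes $A$ change from false to true. Differentiating the Poisson weights gives
$$\frac{d}{dt}\mathbb P_t(A)\ge\beta h^d\sum_a\mathbb P_t\{a\text{ is pivotal}\}\ge\beta h^d\sum_a\|\mathbf 1_A^{(a)}\|_1.$$
By the mean value theorem, there is $t=t_n\in[\mu_0,\mu]$ at which
$$\sum_a\|\mathbf 1_A^{(a)}\|_1\le I\triangleq\frac1{\beta h^d(\mu-\mu_0)}.$$
We work at this intensity.

*3) Averaging over translations.* Let $F$ be the average of the indicators of the translates of $A$ by the $J$ vectors $z\in h\mathbb Z^d$ with $Q_z\subset\Lambda_K$. Then
$$\mathbb EF\ge\delta,\qquad \sum_a\|F^{(a)}\|_1\le I,\qquad \max_a\|F^{(a)}\|_1\le I/J.$$
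Since $|F^{(a)}|\le1$, we have $\|F^{(a)}\|_2^2\le\|F^{(a)}\|_1$. Each summand in Lemma 2(a) increases with the $2$-norm when the $1$-norm is fixed. Hence, for $J>I$,
$$\operatorname{Var}F\le\frac{C_\beta I}{1+\frac12\log(J/I)}.$$
By Chebyshev's inequality, $\mathbb P_t\{F\ge\delta/2\}\to1$ as $K\to\infty$, uniformly in $n$.

For fixed $K$ and large $n$, different translates are witnessed by vertex-disjoint pairs, all linked inside $\Lambda_{3n}$. If $\delta J/2\ge D$, then $F\ge\delta/2$ implies $\mathcal L(K,y_n)$ with $C=3/\delta$. Monotonicity transfers the estimate from intensity $t$ to intensity $\mu$. ∎

If $\mathcal L(K,y_n)$ occurs for infinitely many $n$, then $\Lambda_K$ contains at least $D\ge d$ nodes of $U$. Therefore
$$\lim_{K\to\infty}\mathbb P\{|U(X_\mu)\cap\Lambda_K|\ge d\}=1\qquad(\mu>\lambda_c). \tag{6}$$
In particular $U(X_\mu)$ has positive intensity. Almost surely, it and all the sets $U(X_\mu-w)$ are infinite.

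### D. The Core

Define the *core* of $X$ by
$$S(X)\triangleq\{u\in U(X):\ u\in U(X-w)\text{ for every }w\ne u\}.$$
It increases with $X$.

**Lemma 7.** *Let $\lambda>\lambda_c$ be regular, and write $X=X_\lambda$ and $S=S(X)$.*

*(a) The set $S$ has positive intensity and is almost surely determined in $X$.*

*(b) There is $C\ge2$ with the following property. For every $\eta>0$ there are $K$ and arbitrarily large $L$ such that, with probability at least $1-\eta$, we have $|S\cap\Lambda_K|\ge d+1$ and*
$$S\cap\big(\Lambda_K\cup(Le_i+\Lambda_K)\big)\ \text{ is determined in }X\cap\Lambda_{CL},\qquad i=1,\dots,d.$$

It is essential that $C$ does not depend on $\eta$.

*Proof.* (a) Choose $\mu\in(\lambda_c,\lambda)$. Apply (6) at an intensity between $\lambda_c$ and $\mu$, and then (5). For large $K$, with positive probability, $|U(X_\mu-w)\cap\Lambda_K|\ge d$ for every $w$. Independently, $X\setminus X_\mu$ saturates $\Lambda_K$ with positive probability.

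Suppose both events occur, and let $w\in X$. The set $(X-w)\cap\Lambda_K$ is linked in $X-w$. It shares $d$ nodes with $U(X-w)$, which is infinite and, by (4), linked. Hence it is contained in $U(X-w)$. Thus all nodes of $\Lambda_K$ belong to $S$, and $S$ has positive intensity.

Now let $u,v\in S$. By (4), the pair is linked in a finite set $H$. For each $w\in H\setminus\{u,v\}$ it is also linked in a finite set $H_w$ that avoids $w$. Lemma 3 applies to the union of $H$ and the sets $H_w$.

(b) Take $C$ and $y_n$ from Lemma 6 for some $\mu\in(\lambda_c,\lambda)$, and let $\eta'>0$. By (a), Lemma 6 and (5), we can fix $K$ so that each of the events
$$\{|S\cap\Lambda_K|\ge d+1\},\qquad \{X-w\in\mathcal L(K,y_n)\text{ for every }w\in X\} \tag{7}$$
has probability at least $1-\eta'$ for all large $n$.

For $M\ge K$, let $P_w$ be the set of nodes in $\Lambda_K$ that are linked in $X-w$ to some node outside $\Lambda_M$. Note that $P_w$ contains $(S\cap\Lambda_K)-w$. We claim that almost surely, for all sufficiently large $M$,
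$$P_w\text{ is linked in }(X-w)\cap\Lambda_M\quad\text{for every }w\in X. \tag{8}$$
By (4) and the definition of $U$, there is a finite $M_0\ge K$ with two properties: $U(X)\cap\Lambda_K$ is linked in $X\cap\Lambda_{M_0}$, and no other node of $\Lambda_K$ is linked to a node outside $\Lambda_{M_0}$. This gives (8) for all $w\notin\Lambda_{M_0}$ whenever $M\ge M_0$. For each of the finitely many remaining $w$, apply the same reasoning to $X-w$. The claim follows.

Fix a deterministic $M$ for which (8) has probability at least $1-\eta'$. Take $y=y_n$ with $n$ large and $\|y\|_\infty>2M$, and put $Y=X\cap\Lambda_{C\|y\|_\infty}$. With probability at least $1-3\eta'$, three events hold: the second event in (7), the event (8), and the translate of (8) by $y$. Denote the sets in the translated event by $P'_w$.

For every $w$, the sets $P_w$ and $P'_w$ are then linked in $Y-w$. The $D$ pairs supplied by (7) join $P_w$ to $P'_w$. By Lemma 1(c), $P_w\cup P'_w$ is linked in $Y-w$. Lemma 3 now shows that $S\cap(\Lambda_K\cup(y+\Lambda_K))$ is determined in $Y$.

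The same estimate holds after any translation and any signed permutation of the coordinates. Put $L=2\|y\|_\infty$. Each $Le_i$ is a sum $y'+y''$ of two signed permutations of $y$, whose $i$th coordinates equal $\|y\|_\infty$ and whose other coordinates are opposite. Apply the estimate from $0$ to $y'$ and from $y'$ to $Le_i$. Both windows lie in $\Lambda_{CL}$. Except with probability $\eta'$, the middle box contains $d+1$ core nodes, and Lemma 1(b) joins the two determined sets. The total failure probability is at most $(7d+1)\eta'$, and $\eta'$ is arbitrary. ∎

### E. Assembling the Proof

*1) The function $\theta$.* Let $T(X)$ be the set of nodes $u$ that form a determined pair with at least $d+1$ nodes of $S(X)-u$. It increases with $X$. At regular $\lambda>\lambda_c$, Lemmas 7(a) and 1(b) show that $T(X_\lambda)$ contains $S(X_\lambda)$ and is determined.

Put $\theta(\lambda)=0$ for $\lambda\le\lambda_c$, and otherwise
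$$\theta(\lambda)\triangleq\int_{[0,1]^d}\mathbb P\{x\in T(X_\lambda\cup\{x\})\}\,dx.$$
This function is nondecreasing. For $\lambda>\lambda_c$, the Mecke formula shows that $T(X_\lambda)$ has intensity $\lambda\theta(\lambda)$. Regular values are dense, so $\theta>0$ on $(\lambda_c,\infty)$.

Fix a regular $\mu>\lambda_c$. If $\Lambda_K$ contains $x$ and $d+1$ nodes of $S(X_\mu)$, and $X_\lambda\supseteq X_\mu$ saturates $\Lambda_K$, then $x\in T(X_\lambda\cup\{x\})$ by Lemma 3. Letting $\lambda\to\infty$ and then $K\to\infty$ gives $\theta(\lambda)\to1$.

In Steps 2 and 3, $\lambda>\lambda_c$ is regular, and $X,U,S,T$ refer to $X_\lambda$.

*2) The upper bound.* We assign a finite radius $R(u)$ to each node.

- For $u\notin U$, it is the largest distance from $u$ to a node linked to $u$, or zero if there is none.
- For $u\in U$, it is the least integer $R$ such that $u$ and some $d+1$ nodes of $S-u$ form a set linked within the ball of radius $R$ about $u$. This exists by (4).

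Suppose that $\{u,v\}$ is determined in $X$ and that $\|u-v\|>R(u)+R(v)$. The pair is linked, so $u,v\in U$. The two balls provide disjoint sets $H_1,H_2$ and sets $S_1,S_2\subset S$ as in Lemma 4.

Choose a finite $Y\supseteq H_1\cup H_2$ in which both $\{u,v\}$ and $S_1\cup S_2$ are determined. After an isometry, any realization of $Y$ fixes $S_1\cup S_2$. By Lemma 4 it also fixes $u$ and $v$. Hence $u,v\in T$.

Thus, for any fixed $R$, every ordered pair determined in $X\cap\Lambda_n$ has both nodes in $T$, or has a node with $R(\cdot)>R$, or has length at most $2R$. The intensity of the nodes with $R(\cdot)>R$ tends to zero as $R\to\infty$. The expected number of pairs of the third kind is $O(n^d)$. So, for every $\varepsilon>0$, w.h.p.
$$\#\{\text{ordered pairs determined in }X\cap\Lambda_n\}\le\big(\lambda^2\theta(\lambda)^2+\varepsilon\big)|\Lambda_n|^2. \tag{9}$$

*3) The lower bound.* Take $C$ from Lemma 7(b), and let $\varepsilon>0$. Choose $\eta\le\varepsilon$ so that Lemma 2(b) applies to marginals $1-(d+3)\eta$ and dependence range $\lceil2C\rceil+1$ in the sup norm. Take $K$ from Lemma 7(b).

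The set $S\cap\Lambda_K$ is a measurable choice among the subsets of $X\cap\Lambda_K$. By martingale convergence, there are $M\ge K$ and a set $\widetilde S_0\subseteq X\cap\Lambda_K$ that depends only on $X\cap\Lambda_M$ and equals $S\cap\Lambda_K$ with probability at least $1-\eta$.

Now take $L>\max(M,1)$ from Lemma 7(b). For $z\in\mathbb Z^d$, define $\widetilde S_z$ by applying the same rule around $Lz$, and put
$$S_z=S\cap(Lz+\Lambda_K),\qquad Y_z=X\cap(Lz+\Lambda_{CL}).$$
Choose $k_0$ with $\mathbb P\{|Y_z|>k_0\}\le\eta$. Call $z$ *open* if

- $|\widetilde S_z|\ge d+1$ and $|Y_z|\le k_0$, and
- $\widetilde S_z\cup\widetilde S_{z+e_i}$ is determined in $Y_z$ for every $i$.

This event depends only on $Y_z$ and has probability at least $1-(d+3)\eta$.

Assign each node to the site $z$ whose tile $Lz+[0,L)^d$ contains it. Call $u\in T$ *$k$-accessible* if $S_z\cup\{u\}$ is determined in some set of at most $k$ nodes of $Lz+\Lambda_k$. Since $T$ is determined, every $u\in T$ is $k$-accessible for large $k$. Fix $k\ge k_0$ so that the nodes of $T$ that are not $k$-accessible have intensity at most $\varepsilon$.

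Run $\mathcal A_k$ on $X\cap\Lambda_n$, and consider the sites with $Lz+\Lambda_{CL+k}\subseteq\Lambda_n$. They form a box whose tiles cover all but $o(n^d)$ of $\Lambda_n$. By Lemma 2(b), w.h.p. a connected set $\mathcal C$ of open sites contains a fraction at least $1-\varepsilon$ of them.

For neighboring $z,z'\in\mathcal C$, the set $\widetilde S_z\cup\widetilde S_{z'}$ is a clique of $G_k$. All $(d+1)$-subsets of a clique lie in one component in Step 2 of the algorithm. Hence a single component covers all the sets $\widetilde S_z$ with $z\in\mathcal C$. It also covers every $k$-accessible node whose site lies in $\mathcal C$ and satisfies $\widetilde S_z=S_z$.

The other sites form a fraction at most $2\varepsilon+o(1)$. By Cauchy–Schwarz and the law of large numbers, their tiles contain at most $\big(\sqrt{2\varepsilon(\lambda^2+\lambda)}+o(1)\big)|\Lambda_n|$ nodes. Renaming $\varepsilon$, we conclude that for every $\varepsilon>0$ there is $k$ such that w.h.p.
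$$\#\{\text{nodes of }X\cap\Lambda_n\text{ localized by }\mathcal A_k\}\ge\big(\lambda\theta(\lambda)-\varepsilon\big)|\Lambda_n|. \tag{10}$$

*4) Return to $N$ points.* After scaling, the sample is uniform in $\Lambda_n$, where $2n=1/r$ and $N/|\Lambda_n|\to\lambda$. For $\lambda'<\lambda<\lambda''$, it can be coupled to lie w.h.p. between $X_{\lambda'}\cap\Lambda_n$ and $X_{\lambda''}\cap\Lambda_n$. The numbers of linked pairs, determined pairs and localized nodes are all monotone in the node set.

Part (i) follows by taking $\lambda''<\lambda_c$ and using (3), Markov's inequality and Lemma 1(a). This also gives (ii) for $\lambda<\lambda_c$. For $\lambda\ge\lambda_c$, part (ii) follows from (9) with regular $\lambda''\downarrow\lambda$. The size bound in (iii) is vacuous for $\lambda\le\lambda_c$. For $\lambda>\lambda_c$ it follows from (10) with regular $\lambda'\uparrow\lambda$.

Finally, the cost of $\mathcal A_k$ is bounded by a sum, over the nodes, of a fixed polynomial in the number of nodes within distance $3k$. These numbers have bounded moments of every order, so the expected cost is $O(N)$. This completes the proof of Theorem 1. ∎

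The algorithm does not depend on infinite precision. Under C0, $O(\log N)$ bits per measurement are enough.

**Theorem 2.** *Consider the model of Theorem 1 under C0, and fix $k$. There are a constant $A$ and a polynomial-time Turing algorithm with the following property. Given the observed values $\boldsymbol\Delta(i,j)/r^2$ with arbitrary errors of at most $N^{-A}$, w.h.p. it returns at least as many nodes as $\mathcal A_k$, together with all values $\boldsymbol\Delta(i,j)/r^2$ among them to within $1/N$.*

*Proof.* Fix one of the finitely many connected graphs $H$ on at most $k$ labeled vertices, and a pair $\{u,v\}$. Normalize configurations by placing the first vertex at the origin. Let $\mathcal D$ be the set of configurations whose $H$-edges have length at most $1$ and whose $H$-edge lengths determine $\ell_{uv}$. This set is bounded and semialgebraic.

Let $\mathcal D_t$ be the compact set of its points at distance at least $t$ from its complement. The boundary of $\mathcal D$ is a bounded semialgebraic set of lower dimension, so $\operatorname{vol}(\mathcal D\setminus\mathcal D_t)=O(t)$.

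Since $H$ is connected, compactness gives a number $\gamma\in(0,1]$ with the following property. If the squared edge lengths of a configuration are within $\gamma$ of those of a point of $\mathcal D_t$, then the two values of $\ell_{uv}$ differ by at most $t$. The supremum of such $\gamma$ is a positive semialgebraic function of $t$. It therefore exceeds $2t^a$ for some integer $a$ and all small $t$ [13, Sec. 2.6]. Take one $a$ for all $H,u,v$. Put $t=N^{-b}$ and $A=ab$, where $b$ is a large integer.

Modify Step 1 as follows. Accept a pair if the values of $\ell_{uv}$, over all configurations of the set under consideration that fit the data to within $t^a$, lie in an interval of length $2t$. This test is a real-algebraic problem of bounded size, as is locating the interval to accuracy $t$, so both take polynomial time. The true configuration fits the data, so every accepted value has error $O(t)$. With probability $1-O(Nt)$, no tuple of nodes falls in one of the sets $\mathcal D\setminus\mathcal D_t$. Every edge of $G_k$ is then accepted.

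With probability $1-O(1/N)$, all simplices of $d+1$ nodes with diameter at most $k$ have volume at least $N^{-2}$. Cholesky factorization then gives local coordinates for each clique, and the isometries between the coordinates of adjacent cliques, with error $N^{O(1)}t$. Compose these isometries along a spanning tree of the selected component. Its paths have length at most $N^{d+1}$, and the exact maps have orthogonal linear parts and bounded translations. Hence the final error is still $N^{O(1)}t$, with an exponent independent of $b$. A sufficiently large $b$ completes the proof. ∎

The same constant $\lambda_c$ governs nonuniform positions. This includes the model of [1] when the coordinates have a continuous density $g$ on $[a,b]$, in which case $\max f=(\max g)^d$ below.

**Corollary 1.** *Let the positions be independent with a continuous density $f$ on a closed cube in $\mathbb R^d$, $d\ge2$, and let $Nr^d\max f\to\lambda\in(0,\infty)$. If $\lambda<\lambda_c$, the fraction of determined entries tends to zero in probability. If $\lambda>\lambda_c$, then for some $k$ the algorithm $\mathcal A_k$ w.h.p. localizes a positive fraction of the nodes, at expected cost $O(N)$.*

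*Proof.* In the first case, the scaled sample is w.h.p. contained in a Poisson process of intensity less than $\lambda_c$. In the second case, on a fixed subcube where $f$ is close to its maximum, it w.h.p. contains a Poisson process of regular intensity greater than $\lambda_c$. Apply (3) and (10), respectively. The cost bound uses only that $f$ is bounded. ∎

## IV. Discussion of Related Results

The guarantees in [1], [2] concern uniformly sampled entries and do not apply when only short distances are seen. For range-limited sampling, [4]–[6] recover the entire network once $Nr^d$ is at least a large multiple of $\log N$. Partial localization of sparser planar networks was studied in [21] through sufficient conditions and simulations. The general sharp-threshold theorem for random geometric graphs [22] gives a window for $r$ that is wider than the scale $N^{-1/d}$ considered here.

For Erdős–Rényi graphs, the threshold for a giant linked set was found in [7] for $d=2$ and by Peled [8] for all $d$. Those thresholds are explicit, and the proofs use the locally tree-like structure, which geometric graphs lack. On lattices, Holroyd [23], [24] and Häggström [25] studied existence, uniqueness and boundary conditions for infinite rigid components. Lemma 5 belongs to this line of work, and its comparison of surface with volume follows the idea of Burton and Keane [26]. Those results concern local rigidity. They do not give unique completion in a finite network, or an algorithm for it.

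The closest algorithmic result is that of El Alaoui and Montanari [9]. For discrete estimation on amenable graphs, they show that local algorithms are nearly optimal for almost every positive fraction of revealed labels. Revealed labels act as anchors, supplying a common reference near every node. Here there is no such reference, and one must be carried exactly across the whole network. Lemmas 6 and 7 make this possible at every density above $\lambda_c$.

Several tools are borrowed. We claim no novelty for Lemma 3: the statement for whole graphs is due to Tanigawa [18], and criteria for pairs are developed through stresses in [11], [19]. We included a proof because (2) is also needed for Lemma 4. Averaging over translations before applying Talagrand's inequality is a device of Benjamini, Kalai and Schramm [27]. Renormalizing after a small increase in density goes back to [20], [28].

## V. Conclusion

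For random EDMs observed at short range with constant mean degree, finite ambiguity, uniqueness and linear-time recovery of a positive fraction of the entries all begin at the same density, in every fixed dimension $d\ge2$. Apart from countably many densities, the determined entries form a single principal submatrix up to $o(N^2)$ exceptions. All but an arbitrarily small fraction of that submatrix can be found by gluing pieces of bounded size.

Three questions remain open. We have no useful bound on $k$ near $\lambda_c$, so the algorithm is not claimed to be practical. We have not excluded jumps of $\theta$, at which parts (ii) and (iii) of Theorem 1 would not match. Finally, (6) shows that $U(X_\lambda)$ is nonempty above $\lambda_c$, but we have not shown that it is empty below $\lambda_c$.

## References

[1] D. S. Kalogerias and A. P. Petropulu, "On the coherence properties of random Euclidean distance matrices," arXiv:1303.0594, 2013.

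[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[3] J. Aspnes, D. Goldenberg, and Y. R. Yang, "On the computational complexity of sensor network localization," in *Proc. ALGOSENSORS*, 2004.

[4] J. Aspnes et al., "A theory of network localization," *IEEE Trans. Mobile Comput.*, vol. 5, 2006.

[5] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," *Found. Comput. Math.*, vol. 13, 2013.

[6] E. Arias-Castro and S. Vishwanath, "Stability of sequential lateration and of stress minimization in the presence of noise," arXiv:2310.10900.

[7] S. P. Kasiviswanathan, C. Moore, and L. Theran, "The rigidity transition in random graphs," in *Proc. SODA*, 2011.

[8] Y. Peled, "On the $d$-rigidity phase transition in random graphs," arXiv:2605.25711, 2026.

[9] A. El Alaoui and A. Montanari, "On the computational tractability of statistical estimation on amenable graphs," arXiv:1904.03313.

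[10] L. Asimow and B. Roth, "The rigidity of graphs," *Trans. Amer. Math. Soc.*, vol. 245, 1978.

[11] D. Garamvölgyi, "Stress-linked pairs of vertices and the generic stress matroid," arXiv:2308.16851.

[12] T.-S. Tay, "Rigidity of multi-graphs. I. Linking rigid bodies in $n$-space," *J. Combin. Theory Ser. B*, vol. 36, 1984.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.

[15] D. Cordero-Erausquin and M. Ledoux, "Hypercontractive measures, Talagrand's inequality, and influences," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 2050, 2012.

[16] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.

[17] J.-D. Deuschel and A. Pisztora, "Surface order large deviations for high-density percolation," *Probab. Theory Related Fields*, vol. 104, 1996.

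[18] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *J. Combin. Theory Ser. B*, vol. 113, 2015.

[19] D. Garamvölgyi, B. Jackson, and T. Jordán, "Sparsity, stress-independence and globally linked pairs in graph rigidity theory," arXiv:2509.03150.

[20] M. Aizenman, J. T. Chayes, L. Chayes, J. Fröhlich, and L. Russo, "On a sharp transition from area law to perimeter law in a system of random surfaces," *Comm. Math. Phys.*, vol. 92, 1983.

[21] D. K. Goldenberg et al., "Network localization in partially localizable networks," in *Proc. IEEE INFOCOM*, 2005.

[22] A. Goel, S. Rai, and B. Krishnamachari, "Monotone properties of random geometric graphs have sharp thresholds," *Ann. Appl. Probab.*, vol. 15, 2005.

[23] A. E. Holroyd, "Existence and uniqueness of infinite components in generic rigidity percolation," *Ann. Appl. Probab.*, vol. 8, 1998.

[24] A. E. Holroyd, "Rigidity percolation and boundary conditions," *Ann. Appl. Probab.*, vol. 11, 2001.

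[25] O. Häggström, "Uniqueness of infinite rigid components in percolation models: the case of nonplanar lattices," *Probab. Theory Related Fields*, vol. 127, 2003.

[26] R. M. Burton and M. Keane, "Density and uniqueness in percolation," *Comm. Math. Phys.*, vol. 121, 1989.

[27] I. Benjamini, G. Kalai, and O. Schramm, "First passage percolation has sublinear distance variance," *Ann. Probab.*, vol. 31, 2003.

[28] G. R. Grimmett and J. M. Marstrand, "The supercritical phase of percolation is well behaved," *Proc. Roy. Soc. London Ser. A*, vol. 430, 1990.
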